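# Dimension-free convergence and exact ordering threshold for the random subspace method in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random subspace method (RSM) scores each of $M$ predictors by averaging its squared t-statistics over random submodels of size $k$. Mielniczuk and Teisseyre found the limit of a single score for fixed $k$ under a growth condition on $M$. We remove this condition and let $k$ grow with the sample size $n$. For deterministic and Gaussian designs we prove a finite sample bound, which gives convergence as soon as $n-k\to\infty$. For general random designs $k=o(n)$ and uniformly integrable squares suffice. For Gaussian predictors with latent factors of unknown strength we find the maximal error of all scores with its exact constant. This yields a sharp threshold for correct ordering, the optimal subspace size and the minimal number of draws.

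*Keywords:* Random subspace method; Variable importance; High-dimensional model selection; Phase transition; Factor model

## 1. Introduction

When predictors outnumber observations, it is common to order them first and to select a model along the ordering. The simplest ordering uses marginal correlations (Fan and Lv, 2008), but dependence between predictors can mislead it. One remedy is to estimate and remove latent factors (Wang, 2012; Fan et al., 2020). Another, going back to Ho (1998), is to examine every variable within many random subsets of variables.

Mielniczuk and Teisseyre (2014), henceforth MT, introduced such a method for linear regression, with scores equal to averaged squared t-statistics. Their main result (Theorem 3 in MT) says that the score of a given variable approaches the average relative increase of prediction error caused by deleting it. The subspace size $k$ is fixed there and no rate is given. Deterministic designs require $\log M=o(n)$. Random designs require $M=O(n^\alpha)$ with moments of order above $4\alpha+4$, or $\log M=o(n)$ with exponential moments. The resulting ordering property concerns uncorrelated predictors and finitely many spurious variables. The size $k=\min(n,M)/2$, which MT recommend on empirical grounds, is not covered.

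Later theory deals with related ensembles. Tian and Feng (2023) prove rank consistency for selection frequencies in the best random subspaces. They take the number of relevant variables fixed and start from concentration of a criterion over all subspaces at once. Liu and Zheng (2026) obtain exact selection for an adaptive scheme, with independent features and bounded responses in their main probabilistic result. Both papers give sufficient conditions without sharp constants. LeJeune et al. (2020) compute the limiting expected prediction risk of averaged least squares fits for independent Gaussian predictors and $M$ proportional to $n$. We borrow their idea of studying pairs of subspaces, but ordering is decided by extreme scores, which the risk does not determine. We know of no earlier sharp ordering threshold for a random subspace ensemble.

The paper has two aims. The first is to free the theorem of MT from its restrictions on $M$ and $k$ and to make it uniform over variables (Theorems 1 and 2). The second is to determine the exact size of the uniform error (Theorem 3), and hence the signal strength at which the method starts to order all variables correctly.

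Section 2 treats a single subspace, Section 3 states the main results and Section 4 applies them to the choice of parameters. All proofs are in the Appendix.

We now fix the setup. Let
$$\mathbf Y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\mathbf X$ is an $n\times M$ matrix with columns $X_j$ and $M\ge2$. The design is either deterministic or random. In the latter case it is independent of $\varepsilon$, and the rows of $(\mathbf Y,\mathbf X)$ are independent copies of a centred vector $(y,\mathbf x')$ with finite variances. The true model is $t=\{j:\beta_j\ne0\}$. All quantities may depend on $n$. We assume $1\le k\le\min(M,n-1)$ and put
$$\nu=n-k,\qquad L=\log M .$$
We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_u$ for the $L^u$ norm of a random variable, and $C,c$ for positive constants.

## 2. The t-statistic in a single subspace

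Let $P_s$ be the projection on the columns indexed by $s$, and let $\mathrm{RSS}(s)=\|(I-P_s)\mathbf Y\|^2$. For deterministic and random designs, respectively, put
$$v(s)=\sigma^2+\nu^{-1}\|(I-P_s)\mathbf X\beta\|^2,\qquad v(s)=\min_a \mathbf E(y-a'\mathbf x_s)^2 .$$
For $|m|=k$ and $i\in m$ define
$$W_{i,m}=\frac{\mathrm{RSS}(m\setminus i)}{\mathrm{RSS}(m)}-1,\qquad t_{i,m}=\frac{v(m\setminus i)}{v(m)}-1 .$$
If $\mathbf X_m$ has rank $k$, then $W_{i,m}=T_{i,m}^2/\nu$, where $T_{i,m}$ is the t-statistic of variable $i$ in model $m$. For deterministic and Gaussian designs we assume, as MT do, that every $\mathbf X_m$ has rank $k$ (almost surely).

**Proposition 1.** *For a deterministic or Gaussian design and $2\le u\le\nu/8$,*
$$\big\|\sqrt{W_{i,m}}-\sqrt{t_{i,m}}\big\|_u\le C\sqrt{(1+t_{i,m})u/\nu},$$
*where $C$ is an absolute constant.*

For other random designs, let $\mathcal Z$ consist of all $z$ with $\mathbf Ez^2=1$ that are, for some $n$, linear combinations of $y$ and at most $k$ predictors. We use the following condition.

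**(R)** $k=o(n)$, $\mathbf Ey^2\le K\sigma^2$ for a constant $K$, and $\{z^2:z\in\mathcal Z\}$ is uniformly integrable.

It involves no eigenvalues. Put $R_s=\mathrm{RSS}(s)/(nv(s))$, $D_s^-=(R_s^{-1}-1)_+$ and $D_s^+=(R_s-1)_+$.

**Proposition 2.** *Under (R) the following hold uniformly over $|s|\le k$.*

(i) *$\|D_s^-\|_u\to0$ whenever $1\le u=o(n)$.*

(ii) *$\mathbf ED_s^+\to0$. If $\sup_{\mathcal Z}\mathbf E|z|^{2r}<\infty$ with $r>1$, then $P(D_s^+>\eta)=O(n^{1-r})$ for each $\eta>0$. If also $r\ge2$, then $\mathbf E(D_s^+)^r=O(n^{-r/2})$.*

Thus heavy tails can make a residual sum of squares too large, but very rarely too small.

## 3. Random subspace method

The method draws $B$ subsets of size $k$ uniformly, independently of each other and of the data. Let $B_i$ be the number of draws containing $i$, and put
$$N=\mathbf EB_i=kB/M .$$
Write $A_if$ for the average of $f(m)$ over these $B_i$ draws, with $A_if=0$ if $B_i=0$. The score and its target are
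$$\mathrm{TS}_i^*=A_iW_{i,m},\qquad ts_i=\binom{M-1}{k-1}^{-1}\sum_{m\ni i}t_{i,m}.$$
Probabilities refer to data and draws jointly, and $P^*$ to the draws alone. Let $K_i=\max_{m\ni i}t_{i,m}$.

**Theorem 1.** *Let the design be deterministic, or Gaussian with arbitrary covariance. For every $i$ and $2\le u\le\min(\nu,N)/8$, with probability at least $1-4e^{-u}$,*
$$\big|\sqrt{\mathrm{TS}_i^*}-\sqrt{ts_i}\big|\le C\left(\sqrt{\frac{(1+ts_i)u}{\nu}}+\sqrt{\frac{K_iu}{N}}\right),$$
*where $C$ is an absolute constant.*

**Corollary 1.** *Consider the setting of Theorem 1.*

(a) *Let $i=i_n$. If $ts_i=O(1)$, $\nu\to\infty$ and $N/(1+K_i)\to\infty$, then $\mathrm{TS}_i^*-ts_i\to0$ in probability, whatever $M$ is. If also $\nu/\log n\to\infty$, the convergence holds in $P^*$-probability for almost every data sequence.*

(b) *If $\max_iK_i=O(1)$ and $L=o(\min(\nu,N))$, then*
$$\max_{i\le M}|\mathrm{TS}_i^*-ts_i|=O_P\big(\sqrt{L/\nu}+\sqrt{L/N}\big).$$

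**Theorem 2.** *Let the design be random and satisfy (R).*

(a) *If $N\to\infty$, then $\mathrm{TS}_i^*-ts_i\to0$ in probability for any $i=i_n$, whatever $M$ is. If $\sup_{\mathcal Z}\mathbf E|z|^{4+\delta}<\infty$ for some $\delta>0$, the convergence holds in $P^*$-probability for almost every data sequence.*

(b) *If $L=o(\min(n,N))$ and $\limsup k/M<1$, then $\max_i(\mathrm{TS}_i^*-ts_i)_+\to0$ in probability.*

(c) *If in addition to the conditions of (b) we have $M=O(n^\alpha)$ and $\sup_{\mathcal Z}\mathbf E|z|^{2\alpha+2+\delta}<\infty$ for some $\delta>0$, then $\max_i|\mathrm{TS}_i^*-ts_i|\to0$ in probability.*

**Remark 1.** Corollary 1(a) and Theorem 2(a) give the conclusion of Theorem 3 in MT with no growth condition on $M$. For deterministic designs, conditions (i) and (iii) of MT make their target differ from ours by $o(1)$. For random designs with $k$, $t$ and $\beta$ fixed, their eigenvalue condition bounds the coefficients of every $z\in\mathcal Z$. Their moment condition then gives $\sup_{\mathcal Z}\mathbf E|z|^{4+\delta}<\infty$.

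MT state only that $B\to\infty$. A condition on $N$ is unavoidable, since a given variable is drawn with probability at most $N$.

The next two examples show that the conditions of Theorem 2 are sharp.

**Example 1** ($k=o(n)$ is needed). Let $\mathbf x$ be a standard normal vector multiplied by an independent variable uniform on $\{0,\sqrt2\}$. Let $y=x_1+\varepsilon$, $\sigma=1$, $N\to\infty$ and $k/n\to\kappa\in(0,1/2)$. Then $ts_1=1$ and $\mathcal Z$ is uniformly sub-Gaussian. Given that $n_1\ge k$ rows are nonzero, $\|(I-P_{m\setminus1})X_1\|^2\sim2\chi^2_{n_1-k+1}$. Hence $W_{1,m}\to(1-2\kappa)/(1-\kappa)$ in probability. This holds in $L^1$ too, since $W_{1,m}\le\|\mathbf Y\|^2/\mathrm{RSS}(m)$ is bounded in $L^2$. The law of $W_{1,m}$ does not depend on $m$, so $\mathrm{TS}_1^*$ has the same limit, which is not $1$.

**Example 2** (the exponent $2\alpha+2$ cannot be lowered). Let $k=1$, $M=\lceil n^\alpha\rceil$, $N\to\infty$ and $y=x_1+\varepsilon$, with $x_1,\varepsilon$ standard normal. For $j\ge2$ let $x_j=x_1+\xi_j$. The $\xi_j$ are i.i.d., symmetric, independent of $(x_1,\varepsilon)$, of unit variance, and $P(|\xi_j|>x)\sim cx^{-a}$ with $2<a<2\alpha+2$. Then $ts_j=1/3$. The largest sampled $|\xi_j|$, divided by $\sqrt n$, tends to infinity in probability. As the $\xi_j$ are independent of $y$, the column containing this entry has sample correlation $o_P(1)$ with $\mathbf Y$, and its score tends to $0$.

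Call the ordering *correct* if $\min_{i\in t}\mathrm{TS}_i^*>\max_{i\notin t}\mathrm{TS}_i^*$.

**Corollary 2.** *Assume the conditions of Corollary 1(b) or Theorem 2(b). If $|t|$ is bounded and $\liminf(\min_{i\in t}ts_i-\max_{i\notin t}ts_i)>0$, the ordering is correct with probability tending to one. The gap condition holds for uncorrelated random predictors when $\beta_i^2\mathbf Ex_i^2/\mathbf Ey^2\ge c$ for all $i\in t$.*

Relevant variables therefore precede all of $e^{o(n)}$ spurious ones, even if no moment above the second is finite.

We now turn to exact constants. Let $\mathbf X=F\Lambda'+U$, where $F$ ($n\times d$) and $U$ ($n\times M$) have independent standard normal entries. The deterministic matrix $\Lambda$ has rank $d\ge0$ and rows $\lambda_j'$. Put
$$\omega=\frac Mk\max_j\lambda_j'(\Lambda'\Lambda)^{-1}\lambda_j,$$
with $\omega=0$ for independent predictors ($d=0$). We assume:

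**(F1)** $\omega(|t|+L)\to0$ and $\|\Lambda\|\le M^{O(1)}$.

**(F2)** $\sigma$ is fixed, $M\to\infty$, $L=o(n)$, $k/M\to p\in[0,1)$ and $k/n\to\kappa\in[0,1)$.

**(F3)** $1\le|t|\le M/2$, $\log|t|/L\to\theta$, $\|\beta\|\to b<\infty$ and $\max_j\beta_j^2=O(L/n)$.

**(F4)** $\gamma_n:=-B\log(1-k/M)/L\to\gamma\in[0,\infty]$.

Condition (F1) asks that the loadings be spread over many variables. The factors may be weak or strong, and their number may grow. Condition (F3) places the coefficients on the scale at which ordering becomes possible. Define
$$\tau^2=\sigma^2+(1-p)b^2,\qquad V=\frac{\sigma^2+(1-p)^2b^2}{1-p\kappa},\qquad q=\frac{(1-\kappa)V}{\tau^2}\in(0,1].$$
The number $q$ measures the correlation between t-statistics of one variable in two independent subspaces.

**Theorem 3.** *Assume (F1)–(F4) with $\gamma>\theta$. Then $\sqrt{ts_i}=|\beta_i|/\tau+o(\sqrt{L/\nu})$ uniformly in $i$, and in probability*
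$$\frac{\nu}{2L}\max_{i\notin t}\big(\sqrt{\mathrm{TS}_i^*}-\sqrt{ts_i}\big)^2\to\max\{q,1-\gamma\},\qquad \frac{\nu}{2L}\max_{i\in t}\big(\sqrt{\mathrm{TS}_i^*}-\sqrt{ts_i}\big)^2\to q\theta .$$

In particular, the uniform rate $\sqrt{L/\nu}$ obtained from Theorem 1 is attained.

**Corollary 3.** *Assume (F1)–(F4) and let*
$$\beta^*=\tau\Big(\sqrt{\max\{q,1-\gamma\}}+\sqrt{q\theta}\Big)\sqrt{\frac{2\log M}{n-k}} .$$

(a) *If $\gamma>\theta$ and $\liminf\min_{i\in t}|\beta_i|/\beta^*>1$, the probability of correct ordering tends to $1$.*

(b) *If $\gamma>\theta$ and $\limsup\max_{i\in t}|\beta_i|/\beta^*<1$, or if $\gamma<\theta$, this probability tends to $0$.*

**Example 3.** The threshold does not depend on $\Lambda$, although the method never estimates the factors. For equicorrelated predictors we have $\lambda_j=\lambda$ and $\omega=1/k$, so for fixed $\lambda\ne0$ condition (F1) reads $|t|+L=o(k)$. Marginal correlations are proportional to $\beta_j+\lambda^2\sum_l\beta_l$. If $\lambda^2\sum_l\beta_l>\max_l|\beta_l|$, any variable with a negative coefficient is less correlated with $y$ than every spurious variable. The RSM still has the same threshold as for independent predictors.

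## 4. Choice of the parameters of the method

We work under (F1)–(F4).

### 4.1. Number of draws

For $\gamma>\theta$, the threshold $\beta^*$ is minimal exactly when $\gamma\ge1-q$. The critical number of draws is therefore
$$B=\big(\max\{\theta,1-q\}+o(1)\big)\frac{\log M}{-\log(1-k/M)} .$$
For $\gamma<\theta$ some relevant variable is never drawn. For $\theta<\gamma<1-q$ the largest spurious scores are attained, to first order, by variables drawn only once. If $\theta<1$, the best threshold is reached before all variables have been drawn, since that requires $\gamma\ge1$.

### 4.2. Subspace size

With enough draws,
$$\beta^*\sim(1+\sqrt\theta)\sqrt{2V\log M/n}.$$
For $V=\sigma^2$ this is the classical boundary of exact recovery (Genovese et al., 2012; Butucea et al., 2018). If $M/n\to\infty$, then $V=\sigma^2+b^2$ for every $\kappa<1$. Averaging then fully restores the $k$ degrees of freedom lost in each fit.

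If $M/n\to\phi\in(0,\infty)$ and $b>0$, then $\kappa=\phi p$. The derivative $dV/dp$ has the sign of $\sigma^2\phi p-b^2(1-p)(1-\phi p)$. This expression increases from negative to positive values on $[0,\min(1,1/\phi))$. The optimal size is thus the unique solution of
$$b^2(1-p)(1-\kappa)=\sigma^2\kappa,\qquad\text{and then}\quad V=\frac{\sigma^2}{1-\kappa}.$$
For instance, let $M=n$, $d=0$ and $b^2=12\sigma^2$. Then $V/\sigma^2$ equals $13$ for the univariate method, $16/3$ for the choice $k=n/2$ of MT, and $4$ for the optimal $k=3n/4$.

The quantity $V-\sigma^2$ equals the large-ensemble risk found by LeJeune et al. (2020) for independent predictors. The size they found optimal for prediction is therefore also optimal for ordering.

## 5. Conclusions

Convergence of an RSM score needs no bound on the number of predictors. For deterministic and Gaussian designs it holds at the subspace sizes used in practice. For Gaussian factor designs we have found the uniform error, the ordering threshold and the best parameters to first order. Exact constants for other dependence structures, such as autoregressive ones, remain open, as does the boundary case $\gamma=\theta$.

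## Appendix. Proofs

We use the following standard facts for $g\sim N(0,I)$ and $u\ge1$. For the concentration, symmetrization and contraction inequalities below, see Boucheron et al. (2013).

**(G1)** $P\big(\|\Sigma^{1/2}g\|>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2u\|\Sigma\|}\big)\le e^{-u}$. Also, $\|g+\mu\|-(\mathbf E\|g+\mu\|^2)^{1/2}$ has $L^u$ norm at most $C\sqrt u$.

**(G2)** $\|g'Ag-\operatorname{tr}A\|_u\le C(\sqrt u\|A\|_F+u\|A\|)$, where $\|\cdot\|_F$ is the Frobenius norm. This also covers bilinear forms.

**(G3)** $\|g+\mu\|$ is stochastically at least $\|g\|$, and $\|\sqrt\nu/\chi_\nu\|_u\le C$ for $u\le\nu/2$.

Given which draws contain $i$, these draws are independent and uniform among the $k$-subsets containing $i$. This has two consequences.

**Lemma 1.** (a) *Let $\xi_{i,m}$ be random variables independent of the draws. Suppose that for each $i$ we have $\|\xi_{i,m}\|_u\le a$ when $m\ni i$ is drawn uniformly. Then $\|A_i\xi_{i,m}\|_u\le a$. If $u\ge L$, then also $\|\max_i|A_i\xi_{i,m}|\|_u\le ea$.*

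(b) *Let $0\le f\le K$ be deterministic, with mean $\bar f$ over the subsets containing $i$. For $u\le N/8$, with probability at least $1-3e^{-u}$,*
$$\big|\sqrt{A_if}-\sqrt{\bar f}\big|\le\sqrt{2Ku/N}.$$

*Proof.* Part (a) follows from Minkowski's inequality and $M^{1/u}\le e$. For (b), Chernoff's bound gives $P(B_i<N/2)\le e^{-N/8}$. By Theorem 1 of Hoeffding (1963), given $B_i$, the tail of $A_if/K$ beyond a point $x$, on either side of its mean, is at most $\exp(-B_i\,\mathrm{KL}(x,\bar f/K))$. The Bernoulli divergence satisfies $\mathrm{KL}(x,x')\ge(\sqrt x-\sqrt{x'})^2$, which gives the claim. ∎

### A.1. Proof of Proposition 1

Let $Z$ be standard normal. For a deterministic design, $\sqrt{W_{i,m}}$ is distributed as $|Z+\sqrt{t_{i,m}}D|/\|g+\mu\|$. Here $g\sim N(0,I_\nu)$, $\|\mu\|=\|(I-P_m)\mathbf X\beta\|/\sigma$ and $D^2=\mathbf E\|g+\mu\|^2$. The distance of this ratio from $\sqrt{t_{i,m}}$ is at most
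$$\frac{|Z|+\sqrt{t_{i,m}}\,\big|D-\|g+\mu\|\big|}{\|g+\mu\|}.$$

For a Gaussian design let $s=m\setminus i$, and let $a$ be the coefficient of $x_i$ in the regression of $y$ on $\mathbf x_m$. The residual of this regression is independent of $\mathbf x_m$ and has variance $v(m)$. Moreover, $a^2\|(I-P_s)X_i\|^2\sim(v(s)-v(m))\chi^2_{\nu+1}$. Hence $\sqrt{W_{i,m}}$ is distributed as $|Z+\sqrt{t_{i,m}}\chi_{\nu+1}|/\chi_\nu$. Its distance from $\sqrt{t_{i,m}}$ is at most $(|Z|+\sqrt{t_{i,m}}|\chi_{\nu+1}-\chi_\nu|)/\chi_\nu$.

In both cases apply the Cauchy–Schwarz inequality, (G1) to the numerator and (G3) to the denominator. ∎

### A.2. Proof of Proposition 2

For (i) we use a truncation argument in the manner of Koltchinskii and Mendelson (2015) and Oliveira (2016). Fix $\eta\in(0,1)$. Choose $a$ such that $\psi(z)=\min(z^2,a^2)$ satisfies $\mathbf E\psi(z)\ge1-\eta/3$ on $\mathcal Z$. Let $\Delta$ be the supremum of $\mathbf E\psi(z)-n^{-1}\sum_l\psi(z_l)$ over all $z$ of unit variance in the span of $y$ and $\mathbf x_s$, where $z_l$ are the sample values.

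The function $\psi$ is $2a$-Lipschitz, so symmetrization and contraction give $\mathbf E\Delta\le4a\sqrt{(k+1)/n}\to0$. By the bounded differences inequality, $P(\Delta>2\eta/3)\le e^{-cn}$ for large $n$, with $c=c(\eta,a)$. Outside this event, for all $h$,
$$\|\mathbf Y-\mathbf X_sh\|^2\ge(1-\eta)n\,\mathbf E(y-h'\mathbf x_s)^2,$$
so $R_s\ge1-\eta$. Since $v(s)\le K\sigma^2$, (G3) applied given $\mathbf X$ yields $\|R_s^{-1}\|_{2u}\le CK$. Thus
$$\|D_s^-\|_u\le\eta/(1-\eta)+CKe^{-cn/(2u)},$$
which proves (i).

For (ii), let $z\in\mathcal Z$ be the normalized population residual of $y$ on $\mathbf x_s$. Then $R_s\le n^{-1}\sum_lz_l^2$. The first claim is the $L^1$ law of large numbers, which is uniform under uniform integrability. The second follows from the von Bahr–Esseen inequality for $r\le2$ and the Fuk–Nagaev inequality for $r>2$. The third is the Marcinkiewicz–Zygmund inequality (see Petrov, 1995). ∎

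### A.3. Proof of Theorem 1 and Corollary 1

Let $\Delta_i^2=A_i(\sqrt{W_{i,m}}-\sqrt{t_{i,m}})^2$ and $\tilde t_i=A_it_{i,m}$. The triangle inequality gives $|\sqrt{\mathrm{TS}_i^*}-\tilde t_i^{1/2}|\le\Delta_i$. Given the draws, Proposition 1 and Minkowski's inequality in $L^{u/2}$ give
$$\|\Delta_i\|_u\le C\sqrt{(1+\tilde t_i)u/\nu}.$$
By Markov's inequality, $\Delta_i$ exceeds $e$ times this bound with probability at most $e^{-u}$. By Lemma 1(b), $|\tilde t_i^{1/2}-\sqrt{ts_i}|\le\sqrt{2K_iu/N}$ with probability at least $1-3e^{-u}$. On that event $(1+\tilde t_i)^{1/2}\le\sqrt{1+ts_i}+\sqrt{2K_iu/N}$. As $u\le\nu$, the theorem follows.

The first claim of Corollary 1(a) is immediate. Part (b) follows from a union bound with $u=L+x$ and $x$ large. For the almost sure claim, let $\bar\Delta_i^2$ be the mean of $(\sqrt{W_{i,m}}-\sqrt{t_{i,m}})^2$ over all $m\ni i$. As above, $\|\bar\Delta_i\|_{2\log n}\to0$. Markov's inequality and the Borel–Cantelli lemma give $\bar\Delta_i\to0$ almost surely. Finally, $\mathbf E^*\Delta_i^2\le\bar\Delta_i^2$, and $\tilde t_i$ does not depend on the data. ∎

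### A.4. Proof of Theorem 2 and Corollary 2

Put $s=m\setminus i$ and $H=\|\mathbf Y\|^2/(n\sigma^2)$. Then
$$1+W_{i,m}=(1+t_{i,m})R_s/R_m,\qquad 1+t_{i,m}\le K,\qquad R_s\le H\le K(1+D_\emptyset^+).$$
Consequently
$$W_{i,m}-t_{i,m}\le K(D_s^++HD_m^-),\qquad t_{i,m}-W_{i,m}\le K\big(D_s^-+\min(1,D_m^+)\big).\tag{1}$$

(a) By Lemma 1(b), $\tilde t_i-ts_i\to0$ in $P^*$-probability. By Proposition 2 and Lemma 1(a), the $A_i$-averages of the four $D$-terms in (1) tend to zero in $L^1$. As $H=O_P(1)$, the first claim follows.

For the second claim, the $\mathbf E^*$-expectations of these averages are bounded by the corresponding means over all $m\ni i$. The means of $D^-$ tend to zero in $L^{2\log n}$. The means of $D^+$, and $D^+_\emptyset$ itself, have $r$-th moments $O(n^{-r/2})$ with $r=2+\delta/2$. By the Borel–Cantelli lemma all of them tend to zero almost surely.

(b) Take $u=\sqrt{L\min(n,N)}$, so that $Me^{-u}\to0$ and $u=o(\min(n,N))$. Lemma 1 and Proposition 2(i) show that $\max_i|\tilde t_i-ts_i|$, $\max_iA_iD_m^-$ and $\max_iA_iD_s^-$ are $o_P(1)$.

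Let $\bar D$ be the mean of $D_s^+$ over all subsets of size $k-1$. Then $\mathbf E\bar D\to0$. For every $i$, the mean over the subsets avoiding $i$ is at most $\bar D/(1-k/M)$. Apply Lemma 1(b) given the data, using $D_s^+\le H$. With probability at least $1-3Me^{-u}$,
$$\max_i\sqrt{A_iD_s^+}\le\sqrt{\bar D/(1-k/M)}+\sqrt{2Hu/N}=o_P(1).$$
The first inequality in (1) now proves (b).

(c) For $\eta>0$,
$$\max_iA_i\min(1,D_m^+)\le\eta+\sum_iA_i\mathbf 1\{D_m^+>\eta\}.$$
By Proposition 2(ii) with $r=\alpha+1+\delta/2$, the sum has expectation $O(Mn^{1-r})=o(1)$. The second inequality in (1) completes the proof.

Corollary 2 follows from the uniform upper bound for spurious variables and convergence for each relevant one. For uncorrelated predictors, $t_{i,m}=\beta_i^2\mathbf Ex_i^2/v(m)$ and $v(m)\le\mathbf Ey^2$, which gives the gap. ∎

### A.5. Proof of Theorem 3

Let $m,m'$ be independent uniform $k$-subsets containing $i$, and put $s=m\setminus i$, $s'=m'\setminus i$. Write $\xi\approx\xi'$ if $\|\xi-\xi'\|_{aL}\to0$ uniformly in $i$ for every fixed $a\ge1$. These norms include the randomness of $m,m'$. By the Cauchy–Schwarz inequality, the relation is preserved under multiplication by variables for which all these norms are $O(1)$. In Steps 1–3, $u=aL=o(n)$.

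Let $U_j$ be the columns of $U$. For an index set $S$, let $Q_S$ project on the orthogonal complement of $\{U_j:j\in S\}$. Put
$$e_S=\varepsilon+\sum_{j\notin S}\beta_jU_j,\qquad \tau_S^2=\sigma^2+\|\beta_{S^c}\|^2,$$
$$r_{i,m}=\frac{Q_se_m}{\tau\sqrt\nu},\qquad G_{i,m}=\langle U_i,r_{i,m}\rangle,\qquad\mu_i=\frac{\beta_i\sqrt\nu}{\tau},\qquad S_i=\sqrt{\nu\,\mathrm{TS}_i^*}.$$
Note that $r_{i,m}$ does not involve $U_i$. We first approximate $T_{i,m}$ by $\mu_i+G_{i,m}$ and then study the extremes of these conditionally Gaussian variables.

**Step 1: the subsets.** We claim that
$$\tau_m^2\approx\tau^2,\qquad\tau^2_{m\cup m'}\approx\sigma^2+(1-p)^2b^2,\qquad|s\cap s'|/n\approx p\kappa,\qquad|s\cap J|/n\approx0,\tag{2}$$
where $J$ is any deterministic set with $|J|=o(M)$.

By Theorem 4 of Hoeffding (1963), exponential moments of a sum sampled without replacement are at most those with replacement, so Bernstein's inequality applies. If $0\le w_j\le w$ and $\mathbf E\sum_{j\in s}w_j=O(1)$, the centred sum therefore has $L^u$ norm $O(\sqrt{uw}+uw)$. Weights $n^{-1}\mathbf 1\{j\in s'\}$ and $n^{-1}\mathbf 1\{j\in J\}$ give the last two relations.

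For the first two we may pass to subsequences and distinguish two cases. If $M\le n^4$, then $L\max_j\beta_j^2\to0$. We then use the weights $\beta_j^2$ and, given $m'$, the weights $\beta_j^2\mathbf 1\{j\notin m'\}$. If $M>n^4$, then $p=0$. Choose $c$ with $cn\max_j\beta_j^2\le L/2$. Since $e^x-1\le xe^x$,
$$\mathbf E\exp(cn\|\beta_s\|^2)\le\exp\big(ckn\|\beta\|^2\sqrt M/(M-1)\big)=O(1).$$
Hence $\|\beta_s\|^2\approx0$, and (2) follows.

**Step 2: two subspaces.** We claim that
$$\|r_{i,m}\|^2\approx1,\qquad\langle r_{i,m},r_{i,m'}\rangle\approx q.\tag{3}$$
The first relation holds because $\|Q_se_m\|^2\sim\tau_m^2\chi^2_{\nu+1}$ given $m$. For the second, condition on $m,m'$ and put
$$e=e_{m\cup m'},\qquad w=\sum_{j\in s\setminus s'}\beta_jU_j,\qquad\tilde w=\sum_{j\in s'\setminus s}\beta_jU_j .$$
Then $\tau^2\nu\langle r_{i,m},r_{i,m'}\rangle=\langle e+\tilde w,Q_sQ_{s'}(e+w)\rangle$. The vector $e$ is independent of $U_{m\cup m'}$. Hence the two terms linear in $e$ have $L^u$ norm $O(\sqrt{nu})$. By (G2), so does $\langle e,Q_sQ_{s'}e\rangle-\tau_{m\cup m'}^2\operatorname{tr}(Q_sQ_{s'})$.

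Next, $\langle\tilde w,Q_sQ_{s'}w\rangle/n\approx0$. If $M>n^4$, this follows from $\|w\|^2/n\approx0$. If $M\le n^4$, flip the signs of the columns $U_j$, $j\in s\setminus s'$, independently at random. This preserves the law of $U$ and leaves $Q_s,Q_{s'},\tilde w$ unchanged. By Khintchine's inequality, the $L^u$ norm of the inner product is at most
$$C\sqrt u\,\max_j|\beta_j|\;\big\|\,\|U_s\|\,\|\tilde w\|\,\big\|_u=O\big(n\sqrt L\max_j|\beta_j|\big)=o(n).$$
Here we used that $\|U_s\|$ and $\|\tilde w\|$ have $L^{2u}$ norms $O(\sqrt n)$.

It remains to evaluate the trace. Given $U_{s'}$, the range of $Q_s$ is a uniformly distributed $(\nu+1)$-dimensional subspace of the range of $Q_{s\cap s'}$. The latter has dimension $n_0=n-|s\cap s'|$ and contains the range of $Q_{s'}$. For a unit vector $f$ in the range of $Q_{s'}$, the variable $\|Q_sf\|^2$ is thus distributed as $\chi^2_{\nu+1}/(\chi^2_{\nu+1}+\chi^2_{n_0-\nu-1})$ with independent summands. It differs from $(\nu+1)/n_0$ by $O(\sqrt{u/n})$ in $L^u$. Summing over an orthonormal basis and using (2),
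$$\operatorname{tr}(Q_sQ_{s'})/\nu\approx(1-\kappa)/(1-p\kappa).$$
Together with (2) this proves (3).

**Step 3: removal of the factors.** Call $s$ *good* if $\Lambda_s'\Lambda_s\succeq\frac k{4M}\Lambda'\Lambda$. For $d=0$ every subset is good. For $d\ge1$ let $o_j=(\Lambda'\Lambda)^{-1/2}\lambda_j$. Then $\sum_jo_jo_j'=I_d$ and $\|o_j\|^2\le h:=\omega k/M$. In particular $d\le\omega k$, so $k\to\infty$.

We use the matrix Chernoff bound (Tropp, 2011, Theorem 2.2). Consider a sum of positive semidefinite $d\times d$ matrices of norm at most $h$, sampled without replacement, whose expectation has least eigenvalue $\mu$. The bound says that the least eigenvalue of the sum is below $\mu/2$ with probability at most $de^{-\mu/(8h)}$. For $\sum_{j\in s}o_jo_j'$ we have $\mu\ge(k-1)(1-h)/(M-1)\ge k/(2M)$ eventually. Therefore
$$P(s\text{ is not good})\le Me^{-1/(16\omega)},\tag{4}$$
which by (F1) is smaller than any power of $1/M$.

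Fix a good $s$. Let $\tilde F=F-\mathbf E(F\mid\mathbf X_s)$, $\mathbf a=\tilde F\lambda_i$ and $\mathbf c=\tilde F\sum_{j\notin m}\beta_j\lambda_j$. The four objects $\mathbf X_s,\tilde F,U_i,e_m$ are independent. The rows of $\tilde F$ are i.i.d. normal with covariance
$$(I+\Lambda_s'\Lambda_s)^{-1}\preceq\frac{4M}k(\Lambda'\Lambda)^{-1}.$$
So the variances and the covariance of a row of $(\mathbf a,\mathbf c)$ satisfy
$$v_a\le4\omega\to0,\qquad v_c\le4\omega|t|\|\beta\|^2\to0,\qquad|v_{ac}|\le4\omega|t|\max_j|\beta_j|=o\big(\sqrt{L/n}\big).\tag{5}$$
Conditioning on $\mathbf x_s$ gives
$$t_{i,m}=\frac{(\beta_i(1+v_a)+v_{ac})^2}{(1+v_a)v(m)},\qquad\tau_m^2\le v(m)\le\tau_m^2+v_c .$$
Thus $(\sqrt{\nu t_{i,m}}-|\mu_i|)\mathbf 1\{s\text{ good}\}/\sqrt L\approx0$. For every subset,
$$\nu t_{i,m}\le\nu\|\beta\|^2(1+\|\Lambda\|^2)/\sigma^2\le M^{O(1)}.$$
With (4), this proves the assertion about $ts_i$.

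Now put $\tilde Q=I-P_s$. Let $\xi=\tilde QX_i=\tilde Q(U_i+\mathbf a)$ and $\zeta=\tilde Q(\mathbf Y-\beta_iX_i)=\tilde Q(e_m+\mathbf c)$. Then
$$T_{i,m}=\left(\mu_i\frac{\|\xi\|^2}{\nu}+\frac{\langle\xi,\zeta\rangle}{\tau\sqrt\nu}\right)\frac{\tau\nu}{\|\xi\|\sqrt{\mathrm{RSS}(m)}},\tag{6}$$
where $\|\xi\|^2\sim(1+v_a)\chi^2_{\nu+1}$ and $\mathrm{RSS}(m)\sim v(m)\chi^2_\nu$. By (G2) and (5),
$$\|\langle\xi,\zeta\rangle-U_i'\tilde Qe_m\|_u\le n|v_{ac}|+C\big(\sqrt{v_a}+\sqrt{v_c}\big)\sqrt{nu}=o(\sqrt{nL}).$$

The column spaces of $\mathbf X_s$ and $U_s$ both have codimension at most $d$ in that of $(U_s,F)$. So $\tilde Q-Q_s$ has rank at most $2d$ and norm at most $1$. It is independent of $(U_i,e_m)$, and (G2) gives
$$\|U_i'(\tilde Q-Q_s)e_m\|_u\le C(\sqrt{du}+u)=o(\sqrt{nL}).$$
Both $|\mu_i|$ and $\|G_{i,m}\|_u$ are $O(\sqrt L)$. Hence (2), (6), (G1) and (G3) imply
$$(T_{i,m}-\mu_i-G_{i,m})\mathbf 1\{s\text{ good}\}/\sqrt L\approx0 .$$

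For any fixed subset, Proposition 1 gives $\mathbf E(T_{i,m}-\mu_i-G_{i,m})^2\le M^{O(1)}$. By (4), the subsets that are not good contribute $o(1)$ to $\sum_i\mathbf EA_i(T_{i,m}-\mu_i-G_{i,m})^2$. Put $\bar G_i=A_iG_{i,m}$. Lemma 1(a) and the triangle inequality now yield, uniformly over $i$ with $B_i\ge1$,
$$S_i=\Big((\mu_i+\bar G_i)^2+A_i(G_{i,m}-\bar G_i)^2\Big)^{1/2}+o_P(\sqrt L).\tag{7}$$

**Step 4: upper bounds.** Let $\Gamma_i$ be the Gram matrix of the vectors $r_{i,m}$ over the $B_i\ge1$ draws containing $i$. Put
$$\rho_i=B_i^{-1}\|\Gamma_i-(1-q)I-q\mathbf 1\mathbf 1'\|_F+|B_i^{-1}\operatorname{tr}\Gamma_i-1|.$$
The square of the first summand is an average over pairs of draws. By (3) and the argument of Lemma 1(a), there are constants $\eta_n\to0$ with $P(\max_i\rho_i>\eta_n)\to0$.

Let $\mathcal F_i$ be generated by the draws, $\varepsilon$ and the columns $U_j$, $j\ne i$. Then $\rho_i$ is $\mathcal F_i$-measurable, and given $\mathcal F_i$ the vector $(G_{i,m})_m$ is $N(0,\Gamma_i)$. On $\{\rho_i\le\eta_n\}$ it follows that
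$$\operatorname{Var}(\bar G_i\mid\mathcal F_i)=\|A_ir_{i,m}\|^2=q+(1-q)/B_i+O(\eta_n).\tag{8}$$
On the same event, by (G1), each of the following inequalities fails with conditional probability at most $e^{-x}$:
$$\sqrt{A_iG_{i,m}^2}\le2+\sqrt{2x\big(q+(1-q)/B_i+\eta_n\big)},\tag{9}$$
$$\sqrt{A_i(G_{i,m}-\bar G_i)^2}\le2+\sqrt{2x(1/B_i+\eta_n)}.\tag{10}$$

Fix an integer $c_0\ge1$ and numbers $\eta>0$, $\gamma'\in(\theta,\gamma)$. The count $B_i$ is binomial and $N\le\gamma_nL$, so for large $n$
$$P(B_i\le c_0)=O\big((1+\gamma_nL)^{c_0}M^{-\gamma_n}\big)\le M^{-\gamma'}.\tag{11}$$
For $i\notin t$ use (9) with $x=(1+\eta)L$ if $B_i>c_0$, and with $x=((1-\gamma')_++\eta)L$ if $1\le B_i\le c_0$. By (11), the failure probabilities sum to at most $2M^{-\eta}$. Letting $c_0\to\infty$, $\eta\to0$ and $\gamma'\uparrow\gamma$, we obtain from (7)
$$\max_{i\notin t}S_i\le\sqrt{2\max\{q,1-\gamma\}L}+o_P(\sqrt L).\tag{12}$$

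Since $\gamma'>\theta$, (11) also shows that $\min_{i\in t}B_i\to\infty$ in probability. Use (10) with $x=2L$, and (8) with a union bound over $t$. This gives
$$\max_{i\in t}\big|S_i-|\mu_i+\bar G_i|\big|=o_P(\sqrt L),\qquad\max_{i\in t}|\bar G_i|\le\sqrt{2q\theta L}+o_P(\sqrt L).\tag{13}$$

**Step 5: lower bounds.** The variables $\bar G_i$ are dependent. We decouple them by leaving out a block of columns. Let $J$ be deterministic with $|J|=o(M)$ and $\|\beta_J\|\to0$. Put $r_m^J=Q_{m\setminus J}e_{m\cup J}/(\tau\sqrt\nu)$, which does not involve $U_J$. For $i\in J$ and $m\ni i$,
$$\tau\sqrt\nu\,(r_{i,m}-r_m^J)=Q_s\sum_{j\in J\setminus m}\beta_jU_j-(Q_{s\setminus J}-Q_s)e_{m\cup J}.$$
Given $m$, the matrix $Q_{s\setminus J}-Q_s$ is a projection of rank $|s\cap J|$, independent of $e_{m\cup J}$. Thus $\|r_{i,m}-r_m^J\|\approx0$ by (2). Lemma 1(a) gives $\max_{i\in J}\|A_i(r_{i,m}-r_m^J)\|=o_P(1)$.

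The vector $A_i(r_{i,m}-r_m^J)$ is $\mathcal F_i$-measurable. For $Z_i=\langle U_i,A_ir_m^J\rangle$, a conditional Gaussian tail bound and a union bound therefore give
$$\max_{i\in J}|\bar G_i-Z_i|=o_P(\sqrt L).\tag{14}$$
Given the draws, $\varepsilon$ and $U_{J^c}$, the $Z_i$ with $i\in J$ and $B_i\ge1$ are independent centred normal variables. By (8), their variances are $q+(1-q)/B_i+o_P(1)$ uniformly.

We use the following observation. Take at least $M^{a-o(1)}$ independent centred normal variables with variances in $[v-o(1),2]$, where $a,v>0$. Give them targets $x_i$ with $|x_i|\le\sqrt{2va'L}$, where $0<a'<a$. Each variable is within distance $1$ of its target with probability at least $M^{-a'-o(1)}$. So with probability tending to one, at least one of them is.

First take $J\subset t^c$ with $|J|=\lceil M/L\rceil$. By (11), with probability tending to one at least half of its elements are drawn. The observation with $(a,v)=(1,q)$, together with (7) and (14), gives
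$$\max_{i\notin t}S_i\ge\sqrt{2qL}-o_P(\sqrt L).$$

Suppose also that $\gamma<1$, and put $\pi=k/M$. Then $P(B_i=1)=B\pi(1-\pi)^{B-1}=M^{-\gamma+o(1)}$. For $i\ne j$, a draw contains both with probability at most $\pi^2$, and neither with probability at most $(1-\pi)^2$. It contains only $i$ with probability $\pi(1-\pi)M/(M-1)$. Since $B\to\infty$,
$$\frac{P(B_i=B_j=1)}{P(B_i=1)^2}\le\frac1B+\Big(\frac M{M-1}\Big)^2\to1 .$$
By Chebyshev's inequality, $M^{1-\gamma+o(1)}$ elements of $J$ have $B_i=1$, with probability tending to one. The observation with $(a,v)=(1-\gamma,1)$ gives $\max_{i\notin t}S_i\ge\sqrt{2(1-\gamma)L}-o_P(\sqrt L)$. Hence (12) is an equality.

For relevant variables, (13) suffices if $\theta=0$. If $\theta>0$, let $J$ consist of the $\lceil|t|/L\rceil$ elements of $t$ with the smallest $|\beta_i|$. Then $|J|=M^{\theta-o(1)}$, $|J|=o(M)$ and $\|\beta_J\|\to0$. For $0<\theta'<\theta$ apply the observation with $(a,v)=(\theta,q)$ and targets $x_i=\operatorname{sgn}(\beta_i)\sqrt{2q\theta'L}$. By (13) and (14),
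$$\max_{i\in t}(S_i-|\mu_i|)\ge\sqrt{2q\theta'L}-o_P(\sqrt L).$$
Let $\theta'\uparrow\theta$. Since $\sqrt{\nu\,ts_i}=|\mu_i|+o(\sqrt L)$ uniformly in $i$, both limits in the theorem follow. ∎

### A.6. Proof of Corollary 3

Part (a) follows from (12) and (13).

For (b), suppose first that $\gamma>\theta>0$. Repeat the last argument of Step 5 with targets $x_i=-\operatorname{sgn}(\beta_i)\min\{|\mu_i|,\sqrt{2q\theta'L}\}$, and let $\theta'\uparrow\theta$. This gives
$$\min_{i\in t}S_i\le\Big(\max_{i\in t}|\mu_i|-\sqrt{2q\theta L}\Big)_++o_P(\sqrt L).$$
For $\theta=0$ the same bound follows from (13). By assumption, the first term on the right is eventually smaller than $\sqrt{2\max\{q,1-\gamma\}L}$ by at least $c\sqrt L$. As (12) is an equality, the ordering is incorrect with probability tending to one.

Finally let $\gamma<\theta$. The number of $i\in t$ with $B_i=0$ has mean $|t|M^{-\gamma_n}\to\infty$, and the corresponding indicators are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one some relevant variable has score $0$. ∎
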